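# A SHORT PROOF OF VEINOTT'S CHARACTERIZATION OF $n$ DISCOUNT OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this note is Veinott's theory [13] of sensitive discount optimality for Markovian decision processes with finitely many states and actions and substochastic transition matrices. The interest rate $\rho$ tends to zero from above or, when every stationary policy is transient, from either side. The main theorem of [13], Theorem 4 there, associates with a stationary policy $f^\infty$ the sets $G_n(f)$ of its improvements of order $n$, and asserts that

$$G_{n+1}(f)=\varnothing\ \Longrightarrow\ f^\infty\text{ is } n \text{ discount optimal}\ \Longrightarrow\ G_n(f)=\varnothing .$$

We prove this from first principles, for every $n$, for both signs of the interest rate, and against nonstationary as well as stationary competitors.

The idea is as follows. The gain from replacing $f^\infty$ by another policy is a weighted sum of one period gains. The weights are nonnegative, the first is $(1+\rho)^{-1}I$, and their total is at most $1/|\rho|$. So deviating forever earns at most $1/|\rho|$ times the largest one period gain, which gives the first implication. Deviating once already earns a one period gain, which gives the second.

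Section 2 bounds the weights and Section 3 derives the weighted sum, formula (6). In Section 4 the theorem is read off from (6). The same formula yields Veinott's improvement theorem [13, Theorem 5], with one hypothesis removed from its second assertion. It also yields the results of Blackwell [2], Miller and Veinott [10], and [13] on policies that are optimal for all small interest rates. Section 5 treats continuous time.

The proof in [13] first expands the resolvent, and uses the existence of a Blackwell optimal policy to discard nonstationary competitors. It then needs a convolution formula for the coefficients of two policies (Lemma 9), the positivity and nonsingularity of $P^*+\rho H$ (Lemma 7), an induction on $n$ for the first implication, and Theorem 5 for the second. The present proof has none of these steps. A textbook account of the theory is in Puterman [11, Chapter 10]. Cao and Zhang [4] avoid discounting by means of difference formulas for the biases of each order, and Boone and Tuynman [3] also proceed order by order.

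The closest earlier argument is that of Sladký [12], who obtains optimality conditions from a recurrence formula extending the Laurent expansion to general policies. As I recall them, Kallenberg's notes [8] likewise obtain the first implication from a truncated expansion with a remainder. The estimate used below for that implication is of the same kind. The further simplification has two parts. First, the whole series is inserted in a telescoping sum before it is known to represent anything, so there is no recurrence or remainder, and the Laurent expansion is a by-product. Second, the other implication is simply the first term of that sum.

The individual tools are classical. The telescoping comparison goes back to Howard [7] and [13, Lemma 1], and bounding a loss by a one period residual is familiar from Denardo [6]. Dekker and Hordijk [5] exploit positivity on Laurent series. Allamigeon, Gaubert, Grand-Clément and Katz [1] use changes in a single state, together with the lower bound $(1+\rho)^{-1}$ on the diagonal of the resolvent. No result of these papers is assumed below.

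**2. Discounted transition weights: discrete parameter.**

*Preliminaries.* There are $S$ states, and state $s$ has a finite nonempty action set $A_s$. Put $F=\prod_s A_s$. Each $g\in F$ has a reward vector $r(g)$ and a substochastic matrix $P(g)$, whose $s$th rows depend only on $g(s)$. Put $Q(g)=P(g)-I$. A *policy* is a sequence $\pi=(g_1,g_2,\dots)$ in $F$, and $f^\infty=(f,f,\dots)$ is *stationary*. Write $P^N(\pi)=P(g_1)\cdots P(g_N)$ and $P^0(\pi)=I$. With $\beta=(1+\rho)^{-1}$, the return of $\pi$ is

$$V_\rho(\pi)=\sum_{N=1}^\infty W_N\,r(g_N),\qquad W_N=W_N(\pi)=\beta^NP^{N-1}(\pi).$$

The *transient case* is that in which $\sum_N P(g)^N$ converges for every $g\in F$.

Throughout, one sign is fixed and $\rho=\pm\epsilon$ with $0<\epsilon<1$. As in [13], **the minus sign is allowed only in the transient case**. Thus $W_N\ge0$, $W_1=\beta I$, and $\beta>\frac12$. Inequalities are componentwise, $\mathbf 1$ is the column of ones, and $\|\cdot\|$ is the largest absolute row sum. The letters $c,C$ denote positive constants. Neither they nor the range of "small $\epsilon$" depend on $\pi$.

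*The total weight.*

LEMMA 1. *For small $\epsilon$ and every policy $\pi=(g_N)$,*

$$\sum_{N=1}^\infty W_N\mathbf 1\le\epsilon^{-1}\mathbf 1, \tag{1}$$

$$\sum_{N=1}^\infty W_N\,[\rho I-Q(g_N)]=I. \tag{2}$$

*In the transient case, $\epsilon^{-1}$ in (1) may be replaced by a constant.*

PROOF. Since $\beta[\rho I-Q(g)]=I-\beta P(g)$, the partial sums telescope:

$$\sum_{N=1}^M W_N\,[\rho I-Q(g_N)]=I-\beta^{-1}W_{M+1}. \tag{3}$$

Suppose $z\ge0$ satisfies $[\rho I-Q(g)]z\ge\mathbf 1$ for all $g$. Applying (3) to $z$ gives $\sum_N W_N\mathbf 1\le z$. Hence $W_{M+1}\to0$, and (2) follows. If $\rho>0$, then $z=\epsilon^{-1}\mathbf 1$ will do.

In the transient case we find a $z$ that is independent of $\epsilon$. Let $w(g)=\sum_{N\ge0}P(g)^N\mathbf 1$. Choose $f$ to maximize the sum of the components of $w(f)$, and put $w=w(f)$, so that $\mathbf 1+Q(f)w=0$. Suppose the $s$th component of $\mathbf 1+Q(g)w$ were positive for some $g$. Let $h$ agree with $g$ at $s$ and with $f$ elsewhere. Then $u=\mathbf 1+Q(h)w$ is nonnegative and nonzero, and

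$$w(h)-w=\sum_{N\ge0}P(h)^Nu\ge u,$$

contrary to the choice of $f$. Therefore $-Q(g)w\ge\mathbf 1$ for all $g$, and $z=2w$ works for either sign once $2\epsilon\|w\|\le1$. For such $\epsilon$ we also have $z\le\epsilon^{-1}\mathbf 1$. ∎

The vector $w$ is the one used in the proof of Hoffman's lemma in [13, Lemma 3].

**3. Laurent expansion and comparison of returns: discrete parameter.**

*The coefficients.* Veinott's theorem is stated in terms of two matrices $P^*$ and $H$. We construct them by the usual mean ergodic argument; for the view of $H$ as a generalized inverse see [9].

LEMMA 2. *Let $P$ be substochastic and $Q=P-I$. The averages $A_N=N^{-1}\sum_{i=0}^{N-1}P^i$ converge to a matrix $P^*$ with $QP^*=0$, and exactly one matrix $H$ satisfies*

$$QH=P^*-I,\qquad P^*H=0.$$

PROOF. On the kernel of $Q$, $A_N$ is the identity. On the range of $Q$ it tends to zero, because $A_NQ=(P^N-I)/N$. So these subspaces meet only in $0$, and by their dimensions they are complementary. Thus $A_N$ tends to the projection $P^*$ onto the kernel along the range. Finally, $Q$ is a bijection of its range, which equals the kernel of $P^*$ and contains the columns of $P^*-I$. This determines each column of $H$. ∎

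These equations are the ones satisfied by $H$ in [13, (17)], so the matrices are the same. Let $P^*(f)$ and $H(f)$ correspond to $P(f)$. Following [13], but leaving out the superscript $\pm$, define

$$y_{-2}(f)=0,\qquad y_{-1}(f)=\pm P^*(f)r(f),\qquad y_k(f)=(\mp1)^kH(f)^{k+1}r(f)\quad(k\ge0),$$

$$\psi_k(g,f)=r_k(g)+Q(g)y_k(f)\mp y_{k-1}(f)\qquad(k\ge-1),$$

where $r_0(g)=r(g)$ and $r_k(g)=0$ for $k\neq0$. Then

$$\psi_k(f,f)=0\qquad(k\ge-1). \tag{4}$$

Indeed, for $k=-1$, $k=0$ and $k\ge1$ this follows respectively from $QP^*=0$, $QH=P^*-I$ and $QH^{k+1}=-H^k$.

*The comparison formula.* Put

$$v(g,f)=\sum_{k=-1}^\infty\epsilon^k\psi_k(g,f).$$

This series and the one in (5) below converge when $\epsilon\|H(f)\|<1$.

LEMMA 3. *For small $\epsilon$, every $f\in F$, and every policy $\pi=(g_N)$,*

$$V_\rho(f^\infty)=\sum_{k=-1}^\infty\epsilon^ky_k(f), \tag{5}$$

$$V_\rho(\pi)-V_\rho(f^\infty)=\sum_{N=1}^\infty W_N(\pi)\,v(g_N,f). \tag{6}$$

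PROOF. Let $x$ be the right side of (5). Collecting powers of $\epsilon$ gives $r(g)-[\rho I-Q(g)]x=v(g,f)$. Hence by (2),

$$V_\rho(\pi)-x=\sum_N W_N\,v(g_N,f).$$

For $\pi=f^\infty$ the sum vanishes by (4). So $x=V_\rho(f^\infty)$, which proves both formulas. ∎

**4. Sensitive discount optimality: discrete parameter.**

*Preliminaries.* For $n\ge-2$, let $D_n$ be the set of $f\in F$ such that $f^\infty$ is *$n$ discount optimal*, that is,

$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-n}[V_\rho(f^\infty)-V_\rho(\pi)]\ge0\quad\text{for every policy }\pi.$$

By (1), $D_{-2}=F$, in agreement with the convention of [13]. Let $D_\infty$ be the set of $f$ such that, for all small $\epsilon$, $V_\rho(f^\infty)\ge V_\rho(\pi)$ for every $\pi$. Clearly $D_n\supset D_{n+1}\supset D_\infty$.

For a matrix $B$, write $B\succeq0$ if each nonzero row has its first nonzero entry positive, and $B\succ0$ if in addition $B\ne0$. Write $B\succ B'$ for $B-B'\succ0$. Put

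$$Y_n(f)=(y_{-1}(f),\dots,y_n(f)),\qquad \Psi_n(g,f)=(\psi_{-1}(g,f),\dots,\psi_n(g,f)),$$

both being $0$ for $n<-1$, and let

$$G_n(f)=\{g\in F:\Psi_n(g,f)\succ0\}.$$

We use two elementary facts.

(a) If row $s$ of $\Psi_n(g,f)$ is $\succ0$, then $G_n(f)$ contains the $h$ that agrees with $g$ at $s$ and with $f$ elsewhere. This is because $\Psi_n(h,f)$ has the same row $s$, while its other rows vanish by (4).

(b) Let $a(\epsilon)=\sum_{k\ge-1}a_k\epsilon^k$ be a real series that converges for small $\epsilon$. Its leading term shows that, for small $\epsilon$,

$$a(\epsilon)\ge c\,\epsilon^n\ \text{ if }(a_{-1},\dots,a_n)\succ0,\qquad a(\epsilon)\le C\epsilon^{n+1}\ \text{ otherwise}.$$

The two estimates are incompatible, so each is equivalent to its condition.

*The characterization.*

THEOREM 1 (Veinott [13, Theorem 4]). *Let $f\in F$ and $n\ge-2$. If the sign is minus, assume the transient case.*

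$1^0$. *If $G_{n+1}(f)=\varnothing$, then $f\in D_n$.*

$2^0$. *If $f\in D_n$, then $G_n(f)=\varnothing$.*

PROOF. $1^0$. By (a), no row of any $\Psi_{n+1}(g,f)$ is $\succ0$. Since $F$ is finite, (b) gives $v(g,f)\le C\epsilon^{n+2}\mathbf 1$ for all $g$ and small $\epsilon$. By (6) and (1),

$$V_\rho(\pi)-V_\rho(f^\infty)\le C\epsilon^{n+1}\mathbf 1\quad\text{for every }\pi.$$

Hence $f\in D_n$.

$2^0$. Suppose $g\in G_n(f)$, and take $\pi=(g,f,f,\dots)$. By (4), only the first term of (6) remains:

$$V_\rho(\pi)-V_\rho(f^\infty)=\beta\,v(g,f).$$

By (b), some component of this vector is at least $c\,\epsilon^n$ for small $\epsilon$. Hence $f\notin D_n$. ∎

The two partial converses noted in [13] follow in the same way.

REMARK 1. In the transient case the total weight is bounded, so no power of $\epsilon$ is lost in the proof of $1^0$. Thus $f\in D_n$ if and only if $G_n(f)=\varnothing$.

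REMARK 2. Suppose the sign is plus and every $P^*(g)$ has positive diagonal. Then $f\in D_n$ if and only if $G_{n+1}(f)=\varnothing$. For if $G_{n+1}(f)$ is nonempty, then by (a) it contains an $h$ differing from $f$ in a single state $s$. Put $R=\sum_NW_N(h^\infty)$. Since (5) holds whatever the rewards are, $\epsilon R\to P^*(h)$. By (6) and (b), component $s$ of $V_\rho(h^\infty)-V_\rho(f^\infty)$ is $R_{ss}\,v(h,f)_s\ge c\,\epsilon^n$, so $f\notin D_n$.

EXAMPLE. In general the vectors $\psi_k$ alone cannot close the gap between $1^0$ and $2^0$. Take the plus sign, one state, and two actions. Action $f$ earns $0$ and stops. Action $g$ earns $1$ and continues with probability $p$. For every $p$ we have $v(g,f)=1$, so $G_{-1}(f)$ is empty and $G_0(f)$ is not. Yet $f\in D_{-1}$ when $p=0$, and $f\notin D_{-1}$ when $p=1$.

*Policy improvement.* The next result contains [13, Theorem 5], where the second assertion is made under the additional hypothesis $\Psi_{n-1}(g,f)=0$.

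THEOREM 2. *Let $f,g\in F$ and $n\ge-1$. If the sign is minus, assume the transient case.*

$1^0$. *If $\Psi_{n-1}(g,f)=0$, then $Y_{n-2}(g)=Y_{n-2}(f)$.*

$2^0$. *If $g\in G_n(f)\cap G_{n+1}(f)$, then $Y_n(g)\succ Y_n(f)$.*

PROOF. Put $R=\sum_NW_N(g^\infty)$, so that $R\ge\beta I$ and $R\mathbf 1\le\epsilon^{-1}\mathbf 1$. By (5) and (6),

$$\Delta\equiv\sum_{k\ge-1}\epsilon^k[y_k(g)-y_k(f)]=R\,v(g,f).$$

In $1^0$, $v(g,f)=O(\epsilon^n)$, and so $\Delta=O(\epsilon^{n-1})$, as required.

In $2^0$, $\Psi_{n+1}(g,f)\succeq0$. Applying (b) to $-v(g,f)$ gives $u\equiv v(g,f)+C\epsilon^{n+2}\mathbf 1\ge0$. Therefore

$$\Delta=Ru-C\epsilon^{n+2}R\mathbf 1\ \ge\ \beta u-C\epsilon^{n+1}\mathbf 1.$$

In particular $-\Delta\le C\epsilon^{n+1}\mathbf 1$, so $Y_n(g)-Y_n(f)\succeq0$ by (b). Since $g\in G_n(f)$, some component of $u$, and hence of $\Delta$, is at least a positive multiple of $\epsilon^n$. So $Y_n(g)\ne Y_n(f)$. ∎

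*Optimality for all small interest rates.* The remaining ingredient is a linear dependence, which is due to Miller and Veinott [10].

THEOREM 3 ([2], [10], [13]). *If the sign is minus, assume the transient case. Then*

$$D_S=D_\infty=\{f\in F:G_S(f)=\varnothing\}\ne\varnothing .$$

*From any starting point, repeatedly replacing $f$ by an element of $G_S(f)$ reaches this set in finitely many steps.*

PROOF. For $k\ge1$, subtracting (4) gives

$$\psi_k(g,f)=[P(g)-P(f)]\,[\mp H(f)]^{k-1}y_1(f).$$

By the Cayley–Hamilton theorem, each of these vectors is a linear combination of $\psi_1(g,f),\dots,\psi_S(g,f)$. So a row that vanishes in $\Psi_S(g,f)$ vanishes in every $\Psi_k(g,f)$.

Suppose $G_S(f)=\varnothing$. By (a), each component of each $v(g,f)$ then vanishes identically or has a negative leading coefficient. So $v(g,f)\le0$ for all $g$ and small $\epsilon$, and $f\in D_\infty$ by (6). Also $D_\infty\subset D_S$, and $f\in D_S$ implies $G_S(f)=\varnothing$ by Theorem 1. The three sets are therefore equal.

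If $g\in G_S(f)$, the observation on vanishing rows shows that $g\in G_{S+1}(f)$. Then $Y_S(g)\succ Y_S(f)$ by Theorem 2. So no element of the finite set $F$ recurs, and the replacements must stop. ∎

By Theorem 1, if only an element of $D_n$ is wanted, one may stop as soon as $G_{n+1}(f)$ is empty.

**5. The continuous parameter model.**

*Preliminaries.* Now $r(g)$ is a reward rate, and $Q(g)$ has nonnegative off-diagonal entries and nonpositive row sums. Their $s$th rows again depend only on $g(s)$. As in [13], the unit of time is chosen so that $P(g)=I+Q(g)$ is nonnegative, and hence substochastic.

A policy is a measurable map $\pi=(g_t)$ from $[0,\infty)$ to $F$. Its substochastic transition matrix $P(t,\pi)$ is the absolutely continuous solution of $P'(t,\pi)=P(t,\pi)Q(g_t)$ with $P(0,\pi)=I$. Its return is

$$V_\rho(\pi)=\int_0^\infty W_t\,r(g_t)\,dt,\qquad W_t=e^{-\rho t}P(t,\pi).$$

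The sets $D_n$ and $D_\infty$ are defined from these returns. The quantities $y_k$, $\psi_k$ and $G_n$ are those of the discrete model with the same data. Integrating $e^{tQ(g)}=e^{-t}\sum_N t^NP(g)^N/N!$ term by term gives $\int_0^\infty e^{tQ(g)}dt=\sum_NP(g)^N$, so the transient case is the same in both models.

*Discount optimality.*

THEOREM 4. *Theorems 1–3 hold in the continuous parameter model, the minus sign again being confined to the transient case.*

PROOF. Since $W_t'=-W_t[\rho I-Q(g_t)]$ almost everywhere, (3) is replaced by

$$\int_0^T W_t\,[\rho I-Q(g_t)]\,dt=I-W_T .$$

Applying this to the vector $z$ from the proof of Lemma 1 gives $\int_0^\infty W_t\mathbf 1\,dt\le z$. The left side of the display therefore converges as $T\to\infty$. So $W_T$ has a limit, which is zero because $W_t$ is integrable. Thus Lemma 1, and with it Lemma 3, holds with integrals over $t$ in place of sums over $N$. In particular, by (5), a stationary policy has the same return in both models for small $\epsilon$.

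The proof of $1^0$ of Theorem 1 is now unchanged. For $2^0$, suppose $G_n(f)$ is nonempty, and use (a) to choose in it an $h$ differing from $f$ in one state $s$. Then $v(h,f)$ vanishes off $s$, and its component $s$ is at least $c\,\epsilon^n$. The discrete formula (6) gives

$$V_\rho(h^\infty)-V_\rho(f^\infty)\ge\beta\,v(h,f),$$

and the left side is the same in both models. Hence $f\notin D_n$.

Theorem 2 concerns only the coefficients, which have not changed. The proof of Theorem 3 applies as written, with the integral form of (6). ∎
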